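\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\NN}{\mathcal{NN}_{\mathbf N,L}}

\begin{document}

\title[Sharp thresholds for adversarial instability]{Sharp thresholds for adversarial instability\\ ---\\ Why a stable neural network can need as many parameters as data points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bastounis, Hansen and Vla\v{c}i\'c constructed classification problems on which every ReLU network of a fixed architecture is inaccurate or unstable, although accurate and stable networks exist. Their theorem needs a sample size exponential in the depth, and it exhibits instability on a vanishing proportion of the sample. We reduce the sample size to almost linear in the VC dimension or in the number of parameters. The result covers all architectures definable in an o-minimal structure, and the perturbations are random and much smaller than the distance from the attacked points to the other class. For polynomially separated data we determine the best dimension-free exponent. For attacks that approach the margin we obtain the optimal order: on one fixed distribution with a fixed margin, every network with $o(n)$ parameters misclassifies almost half of $n$ samples after one of two predetermined perturbations, while $O(1)$ parameters suffice for accuracy and $O(n)$ for stability. For ReLU networks, versions of both results hold for every classification function whose decision boundary has a curved piece.
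\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Neural networks (NNs) that classify their data correctly can often be made to fail by a small change of the input \cite{Szegedy}, and one perturbation frequently works for many inputs \cite{UAP}. Bastounis, Hansen and Vla\v{c}i\'c \cite[Theorem 2.2]{BHV} proved that, on some problems, no training method can prevent this once the architecture has been fixed. They construct classification functions and distributions on $[0,1]^d$ with the following property. Given hidden widths $N_1,\dots,N_{L-1}$, draw a total of $n$ training and validation points, where
\begin{equation}\label{eq:old}
n\ge C\max\{p^{-3},(q\Pi)^{3/2}\},\qquad \Pi=(N_1+1)\cdots(N_{L-1}+1).
\end{equation}
With probability more than $1-p$, the sample is well separated and some ReLU network of these dimensions fits it exactly. Nevertheless, every network of these dimensions fails on $q$ of the points after a single small perturbation, while a network of other dimensions is accurate and stable.

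Condition \eqref{eq:old} is exponential in the depth, so no realistic data set satisfies it for a deep network. It only allows $q=O(n^{2/3})$, and its proof, which counts linear pieces, does not apply to smooth activations. This leaves the following question.
\begin{quote}
\emph{How many data points does it take to make every network of a given architecture unstable, and on how many of them does the network fail?}
\end{quote}

\subsection{Main theorems -- The sample size at which stability is lost}
As in \cite{BHV}, the problem is chosen first and the architecture afterwards. No restriction is placed on the depth, the size of the weights or the training method.
\begin{itemize}[leftmargin=*]
\item[(I)] \textbf{Theorem \ref{thm:small}}: For any fixed $a>0$, condition \eqref{eq:old} can be replaced by
\[
n\ge C\kappa^a\max\{q,\kappa,\log(2/p)\},
\]
where $\kappa$ bounds either the VC dimension or the number of parameters. Sigmoid, GELU, convolutional and attention networks are all covered. The theorem contains \cite[Theorem 2.2]{BHV}, and its relation between $a$ and the separation of the data is sharp in the plane (Proposition \ref{prop:sharp}).
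\item[(II)] \textbf{Theorem \ref{thm:critical}}: There are problems with a fixed margin on which, for networks with $W$ parameters, the condition becomes
\begin{equation}\label{eq:linear}
n\ge C\max\{q,W,\log(1/p)\}.
\end{equation}
Each of the three terms is optimal. The proportion of the sample misclassified after one perturbation can be brought arbitrarily close to $1/2$, which is also optimal.
\item[(III)] \textbf{Theorem \ref{thm:curved}}: For ReLU networks the classification function need not be specially designed. A curved piece of decision boundary is enough, so the indicator function of a Euclidean ball is an example.
\end{itemize}

\subsection{A phase transition in the radius of the attack}\label{sec:phase}
In Theorem \ref{thm:small} the perturbations are a small fraction of the distance from the attacked point to the other class. In Theorem \ref{thm:critical} they approach that distance. The two conclusions cannot be merged. Bounded sets at a positive distance from each other are separated by a ReLU network, by universal approximation (see also \cite{LH}). Hence, for fixed $\mu>0$ and $\theta<1$, one network withstands all attacks of at most $\theta$ times the margin, at every point whose margin is at least $\mu$. For such attacks, the proportion of points at which failure is unavoidable must tend to zero as the architecture grows. Theorem \ref{thm:small} shows that it can decay as slowly as $W^{-a}$, however small $\theta$ is. Theorem \ref{thm:critical} shows that it need not decay at all when every radius below the margin is allowed.

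\section{Main Results I -- Small random perturbations defeat every architecture at almost linear sample size}

A classification function is a Borel map $f:[0,1]^d\to\{0,1\}$, where $d\ge2$. The \emph{margin} of a point $x$ is
\[
m_f(x)=\inf\{\|x-x'\|_\infty : x'\in[0,1]^d,\ f(x')\ne f(x)\}.
\]
We write $\rho(t)=\max\{t,0\}$, and $\NN$ denotes the set of fully connected ReLU networks with dimensions $\mathbf N=(N_L=1,N_{L-1},\dots,N_0=d)$, where $L\ge2$. A \emph{sample} consists of $n$ independent draws from a distribution $\cD$. It may be divided into training and validation data in any way.

A \emph{classifier} is a Borel map $H:\R^d\to\{0,1\}$. A network $\phi$ and a monotonic function $g:\R\to\R$ give the classifier $H=\mathbf 1_{\{g\circ\phi\ge1/2\}}$. If $H(x)\ne f(x)$, then $|g(\phi(x))-f(x)|\ge1/2$, which is the notion of failure in \cite{BHV}. An \emph{$m$-section} of $H$ is a map $H\circ\iota$ with $\iota:\R^m\to\R^d$ affine.

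\begin{definition}[Tame architectures and catalogues]
A family $\cH$ of classifiers is a \emph{tame architecture with $W\ge1$ parameters} if there is a set $A\subset\R^W\times\R^2$, definable in an o-minimal expansion of the real field, such that every $2$-section of every member of $\cH$ is the indicator function of a fibre $A_\theta$ or of its complement.

A \emph{catalogue} is a sequence of tame architectures $\cH_1,\cH_2,\dots$, where $\cH_j$ has $W_j$ parameters and $W_j\to\infty$. We let $V_j$ be the larger of $\log_2(j+1)$ and the VC dimension of the family of $1$-sections of members of $\cH_j$.
\end{definition}

\begin{example}\label{ex:relu}
The classifiers obtained from $\NN$ and all monotonic $g$ form a tame architecture with
\[
W=3N_1+\sum_{\ell=2}^LN_\ell(N_{\ell-1}+1)
\]
parameters. Indeed, $\iota$ is absorbed into the first layer and the threshold into the last, so we may take $A=\{(\theta,z):\phi_\theta(z)>0\}$, where $\phi_\theta$ is the network with two inputs and weights $\theta$. The number $W$ is independent of $d$ and is at most the usual parameter count.

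The \emph{ReLU catalogue} lists all these architectures in order of their number $U$ of hidden neurons. There are $2^{U-1}$ for each $U$, so $\log_2(j+1)\le U$. On a line a network has at most $\Pi$ affine pieces, and the classifier changes value at most once on each closed piece. Together with the bound $O(WL\log W)$ on the VC dimension of ReLU networks \cite{BHLM}, this gives
\begin{equation}\label{eq:V}
V_j\le\Pi+1,\qquad V_j=O(W_jL\log W_j).
\end{equation}

The same $W$ works for any definable activation, such as the sigmoid, tanh or GELU. More generally, a model that is a definable function of its input and of $W'$ weights is tame with $W'+3d+2$ parameters. This includes convolutional networks and transformers of fixed input length \cite{Kratsios}. Some hypothesis of this kind is needed, since there is an activation for which one fixed architecture is dense in $C([0,1]^d)$ \cite{MP}.
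\end{example}

\begin{theorem}[Instability far below the margin]\label{thm:small}
Fix $d\ge2$, a catalogue, a number $a>0$ and one of the following two regimes.
\begin{itemize}
\item[(A)] $\kappa_j=V_j$ and $\varepsilon(t)=(Ct)^{-\beta}$, where $\beta>1/a$ is fixed.
\item[(B)] $\kappa_j=W_j$ and $\varepsilon$ is a positive function supplied by the proof.
\end{itemize}
There are a constant $C$, depending only on $a$ and, in regime \textup{(A)}, on $\beta$, and uncountably many classification functions $f$ with the following property. For every norm $\|\cdot\|$ and every $\epsilon\in(0,1)$ there are radii $\tau_1,\tau_2,\ldots>0$ and uncountably many distributions $\cD$, each classified without error by a half-space, such that the following holds. If $p\in(0,1)$ and the positive integers $q,\kappa,n$ satisfy
\begin{equation}\label{eq:new}
n\ge C\kappa^a\max\{q,\kappa,\log(2/p)\},
\end{equation}
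then, with probability more than $1-p$, a sample of size $n$ has the three properties below.
\begin{itemize}
\item[(i)] \emph{(Accuracy on well separated data.)} Distinct sample points are at $\ell^\infty$ distance at least $2\varepsilon(n/p)$, and every sample point has margin at least $3\varepsilon(n/p)$. Every $\NN$ contains a network equal to $f$ on the sample.
\item[(ii)] \emph{(Most small perturbations are universal attacks.)} Let $\kappa_j\le\kappa$ and $H\in\cH_j$. For all $\eta\in[-\tau_\kappa,\tau_\kappa]^d$ outside a set of relative measure at most $\epsilon$, there are at least $q$ sample points $x$, counted with multiplicity and including at least $\kappa$ distinct ones, with
\[
H(x+\eta)\ne f(x+\eta)=f(x),\qquad \max\{\|\eta\|,\tau_\kappa\}\le\epsilon\,m_f(x)/3<\epsilon.
\]
The same is true when the cube is replaced by its intersection with a certain coordinate axis, which depends only on $f$.
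\item[(iii)] \emph{(A stable NN of linear size exists.)} There is a ReLU network $\psi$ with at most $C_1n$ parameters, where $C_1$ depends only on $d$, such that $\psi(x')=f(x')$ whenever $x'\in[0,1]^d$ and $\|x'-x\|_\infty\le m_f(x)/3$ for a sample point $x$.
\end{itemize}
\end{theorem}

\subsection{Interpreting Theorem \ref{thm:small}}
\begin{itemize}[leftmargin=*]
\item[(I)] \emph{The theorem of \cite{BHV} is a special case.} Take the ReLU catalogue and regime (A) with $\beta=4$, the separation exponent of \cite{BHV}. Put $a=1/3$ and $\kappa=\max\{q,\Pi+1\}$, which is admissible by \eqref{eq:V}. Then \eqref{eq:old}, with a suitable constant, implies \eqref{eq:new}. The network in (i) minimises every non-negative cost function that vanishes at an exact fit. The sample has finitely many subsets, so uncountably many of the one-coordinate perturbations in (ii) act on the same $q$ distinct points.
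\item[(II)] \emph{The dependence on depth is polynomial.} For width $w$ and fixed $q$ and $p$, condition \eqref{eq:old} asks for order $(w+1)^{3(L-1)/2}$ samples. With the same separation, regime (A) asks for order $(w^2L^2\log(wL))^{1+a}$, for any $a>1/4$. Regime (B) asks for order $(w^2L)^{1+a}$, for any $a>0$, but gives no rate for the separation. By (iii), regime (B) is optimal up to the factor $\kappa^a$.
\item[(III)] \emph{The attack lies within the radius of stability.} In \cite{BHV} the guaranteed radius of stability falls below the size of the attack as the sample grows. Here each perturbed point in (ii) lies in the region where $\psi=f$, for every $n$. Moreover, the attacker needs to know neither the network nor the sample, since a random perturbation succeeds.
\item[(IV)] \emph{The exponent in regime \textup{(A)} is sharp.} By the next proposition, regime (A) with $a<1/\beta$ is false for $d=2$, for the ReLU catalogue and $\epsilon<3/8$. Thus $1/\beta$ is the infimum of the exponents that work in every dimension.
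\end{itemize}

\begin{proposition}[The exponent cannot be lowered]\label{prop:sharp}
Let $d=2$, let $f$ be non-constant, and let $\cD$ be classified without error by a half-plane. Suppose that, for all large $n$, with probability at least $1/2$ all $n$ sample points have margin at least $(Cn)^{-\beta}$. Then there is $c>0$ such that, whenever $\kappa\ge8$ and
\[
n<c\,\kappa^{1/\beta}\max\{q,\kappa\},
\]
the following holds with probability at least $1/2$. Some ReLU classifier $H$ with one hidden layer and $\Pi+1\le\kappa$ satisfies $H(x+\eta)=f(x)$ for all $\|\eta\|_\infty<m_f(x)/8$, at all sample points $x$ with fewer than $q$ exceptions.
\end{proposition}

\section{Main Results II -- At a fixed margin the threshold is linear and half of the data are lost}

In the next theorem the dimension, the distribution and the margin stay fixed while the architecture grows. The attack and the stability guarantee refer to the same ball in the same norm.

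\begin{theorem}[The optimal threshold]\label{thm:critical}
Fix $d\ge2$, a catalogue, a norm $\|\cdot\|$, an integer $M\ge2$ and a sufficiently small $\epsilon>0$. There is a vector $v$ with $\|v\|=1$, and there are uncountably many classification functions $f$, each with uncountably many distributions $\cD$ and associated numbers $\epsilon_1,\epsilon_2,\ldots\in(0,\epsilon)$, such that the following holds. For all positive integers $n,W$ and all $p\in(0,1)$, with probability at least $1-p$ a sample of size $n$ consists of distinct points and the three statements below are true.
\begin{itemize}
\item[(i)] \emph{(Accuracy with a fixed margin.)} The function $f$ is constant on the open $\|\cdot\|$-ball of radius $\epsilon$ about each point of the support of $\cD$. Every $\NN$ with $N_1\ge2M-2$ contains a network equal to $f$ on the whole support. If $M=2$, a half-space classifies the support correctly.
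\item[(ii)] \emph{(One of two perturbations defeats every network.)} Let $W_j\le W$ and $H\in\cH_j$. There are a sign $\sigma\in\{-1,1\}$ and at least
\begin{equation}\label{eq:count}
\frac{M-1}{2M}\,n-6\sqrt{MWn}-\sqrt{n\log(1/p)}
\end{equation}
sample points $x$ such that
\[
H(x+\sigma tv)\ne f(x+\sigma tv)=f(x)\qquad\text{for all }t\in(\epsilon_n,\epsilon).
\]
\item[(iii)] \emph{(A stable NN of linear size exists.)} A ReLU network with at most $C_1n$ parameters, where $C_1$ depends only on $d$ and the norm, equals $f$ on the open $\|\cdot\|$-balls of radius $\epsilon$ about all the sample points.
\end{itemize}
\end{theorem}

\begin{remark}[Optimality]
For $M=2$, condition \eqref{eq:linear} with an absolute constant $C$ makes \eqref{eq:count} at least $n/8\ge q$. For the ReLU catalogue none of its terms can be reduced in order. We need $n\ge q$ trivially, and $C_1n>W$ by (iii). With probability at least $2^{-n}$ all labels agree and a constant network is stable, so we also need $n\ge\log_2(1/p)$.

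If $W$ and $\log(1/p)$ are $o(n)$, the proportion in \eqref{eq:count} tends to $1/2-1/(2M)$. No proportion above $1/2$ is possible, because the better constant classifier errs on at most half of the sample under any perturbation that preserves the labels. By \S\ref{sec:phase}, the interval $(\epsilon_n,\epsilon)$ cannot be replaced by a fixed radius below $\epsilon$. Note that the theorem separates the two classes by $2\epsilon$, but gives no lower bound on distances within a class.
\end{remark}

\subsection{Which classification functions are affected?}
Call $f$ \emph{curved} if there are an open set $O\subset(0,1)^d$ and a function $G\in C^2(O)$ with non-vanishing gradient such that $f=1$ on $\{G>0\}$, $f=0$ on $\{G<0\}$, and the hypersurface $\{G=0\}$ has a non-zero second fundamental form at some point.

\begin{theorem}[Every curved decision boundary is affected]\label{thm:curved}
Consider the ReLU catalogue, and let $f$ be any curved classification function.
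\begin{itemize}
\item[(a)] If $d\ge3$, then $f$ has the property stated in Theorem \ref{thm:small}, in regime \textup{(B)}, for every $a>0$.
\item[(b)] If $d\ge2$ and the unit ball of the norm is a polytope, as for $\ell^\infty$ and $\ell^1$, then the conclusions of Theorem \ref{thm:critical} with $M=2$ hold for $f$, a suitable unit vector $v$ and every sufficiently small $\epsilon$.
\end{itemize}
\end{theorem}

Curvature cannot simply be omitted, as one neuron represents a half-space exactly. In all three theorems, as in \cite{BHV}, the distributions are constructed for the purpose, and we make no claim that natural data follow them.

\section{Connection to previous work}
\begin{itemize}[leftmargin=*]
\item[(i)] \textbf{\emph{Instability of fixed architectures.}} The three-part form of our theorems comes from \cite{BHV}, as does the use of a heavy-tailed distribution to reach all architectures at once. The sequel \cite{Boundaries} finds typical and universal instabilities affecting nearly half of a sample. There the instability concerns one particular accurate network, the same architecture also contains a stable network, and classical sigmoidal activations are left for future work. Our lower bounds concern every network of the architecture.
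\item[(ii)] \textbf{\emph{Robustness requires larger models.}} Nakkiran \cite{Nakkiran} and Li, Jin, Zhong, Hopcroft and Wang \cite{Li} prove gaps, exponential in $d$, between the sizes needed for accuracy and for robustness. They record a hard labelling in one fragile coordinate, a device that also appears in \cite{BHV}. We borrow it in Lemma \ref{lem:lift}, and the counting argument for regime (A) follows \cite{Nakkiran,Li}. Each of their distributions defeats models up to a given size, whereas each of ours works for all sizes in a fixed dimension.
\item[(iii)] \textbf{\emph{Robust memorisation.}} For robustly fitting $n$ points in a fixed dimension, the lower bounds of \cite{Li} and of Kim, Moon and Yun \cite{KMY} are of order $\sqrt n$ parameters, even as the Euclidean radius approaches half the distance between the classes. The upper bound of \cite{KMY} in that range is $\widetilde O(nd^2)$. Theorem \ref{thm:critical} shows that the linear dependence on $n$ is necessary in this limit. A bound on the VC dimension cannot give this, since the VC dimension of deep networks can be of order $W^2$ \cite{BHLM}. The laws of robustness in \cite{BS,Shmalo} concern a different quantity, the Lipschitz constant of a fit to noisy labels.
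\item[(iv)] \textbf{\emph{Proof techniques.}} Sontag \cite{Sontag} showed by counting dimensions that, for suitable analytic classes with $W$ parameters, there is an open set of samples of length $2W+2$ that cannot be shattered. Siegel \cite{Siegel} made this quantitative for piecewise polynomial activations. Lemma \ref{lem:generic}(a) is a form of Sontag's argument. Nested constructions of Cantor sets that avoid nowhere dense relations go back to Mycielski \cite{Mycielski}. What we add is to carry out the dimension count on the set where the neighbourhoods of two well separated classes touch. This yields one measure on which, at every scale, a network is non-constant on at most $W$ clusters. A chaining argument then transfers the bound to random samples without a logarithmic loss.
\end{itemize}

\section{Proofs of the main results}

\subsection{Some well known facts about definable sets}
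Definability always refers to the o-minimal structure of the architecture under discussion. Semialgebraic sets are definable, and definability is preserved by first-order constructions, such as closure, projection and taking the boundary of each fibre. We use the following facts from \cite[Chapters 3, 4 and 7]{vdD}.
\begin{itemize}
\item[(O1)] A definable subset of $\R$ is a finite union of points and intervals. In a definable family their number is uniformly bounded.
\item[(O2)] Closures and images under definable maps do not increase dimension. A definable subset of $\R^N$ has dimension $N$ exactly when it has an interior point, and its boundary has dimension less than $N$.
\item[(O3)] For a definable set $Z\subset\R^N\times\R^{N'}$, the set $B_i=\{x:\dim Z_x=i\}$ is definable, and the part of $Z$ over $B_i$ has dimension $\dim B_i+i$.
\item[(O4)] A definable set of dimension $k$ is a finite union of $C^1$ manifolds of dimension at most $k$. In $\R^2$, a definable set of dimension at most one is a finite union of points, vertical intervals and graphs of definable $C^1$ functions on open intervals.
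\end{itemize}
By (O1), the $1$-sections of a tame architecture have a uniformly bounded number of discontinuities. In particular, each $V_j$ is finite.

\subsection{Lemmas and definitions common to the proofs}

\begin{definition}[Generic sets]
Fix a catalogue and $m\in\{1,2\}$. Let $Z_j\subset(\R^m)^{W_j+1}$ be the closure of the set of tuples whose entries are all discontinuity points of one $m$-section of a member of $\cH_j$. A non-empty set $P\subset\R^m$ without isolated points is \emph{generic} if $Z_j\cap P^{W_j+1}$ is nowhere dense in $P^{W_j+1}$ for every $j$.
\end{definition}

The first lemma supplies the generic sets that we need.

\begin{lemma}\label{lem:generic}
\begin{itemize}
\item[(a)] The line $\R$ is generic for every catalogue.
\item[(b)] Let $E\subset[0,1]$ be the middle-thirds Cantor set, and let $h\in C^1(\R)$ be strictly increasing with $h'=0$ on $E$. Then $\{(t,h(t)):t\in E\}$ is generic for every catalogue.
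\item[(c)] Let $h$ be $C^2$ with $h''\ne0$ on a neighbourhood of a non-degenerate compact interval $I$. Then $\{(t,h(t)):t\in I\}$ is generic for the ReLU catalogue.
\end{itemize}
\end{lemma}

The second lemma places small balls along a generic set so that a network needs one parameter for each ball on which it is non-constant.

\begin{lemma}\label{lem:select}
Let $P\subset\R^m$ be generic, and let $O_1,\dots,O_N$ be open sets that meet $P$, not necessarily distinct. There are arbitrarily small open Euclidean balls $U_1,\dots,U_N$, centred on $P$ and with pairwise disjoint closures $\overline U_i\subset O_i$, such that, for every $j$, each $m$-section of a member of $\cH_j$ is non-constant on at most $W_j$ of them.
\end{lemma}

The third lemma provides the stable networks by a nearest neighbour rule.

\begin{lemma}\label{lem:stable}
Let $K_1,\dots,K_n\subset\R^d$ be compact sets with labels in $\{0,1\}$. Let $b_1,\dots,b_n$ be ReLU networks with at most $c$ neurons each, such that $b_i<b_{i'}$ on $K_i$ whenever $K_i$ and $K_{i'}$ have different labels. Then some ReLU network with at most $C(c,d)n$ parameters equals the label of $K_i$ on $K_i$ for every $i$.

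In particular, $O(n)$ parameters suffice if the $K_i$ are closed balls of a fixed norm whose unit ball is a polytope, and balls with different labels are disjoint.
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:generic}}
\begin{proof}
Fix $j$ and write $W=W_j$. The $m$-sections are indicator functions of the fibres $A_\theta\subset\R^m$ of a definable set, or of their complements. For $m=1$ this follows by restricting the planar fibres to the first axis. By (O2) and (O3), the set
\[
\{(\theta,z_0,\dots,z_W):z_i\in\partial A_\theta\text{ for all }i\}
\]
has dimension at most $W+(W+1)(m-1)=m(W+1)-1$. Projecting away $\theta$ and taking the closure, we obtain a definable set $Z\supset Z_j$ with
\begin{equation}\label{eq:dim}
\dim Z<m(W+1).
\end{equation}
This proves (a).

(b) Let $P$ be the set in question. We first show that a definable set of dimension at most one meets $P$ in a countable set. Otherwise, by (O4), some definable $C^1$ function $u$ agrees with $h$ on an uncountable set $E'\subset E$. All but countably many points of $E'$ are accumulation points of $E'$, and at these points $u'=h'=0$. By (O1), the set $\{u'=0\}$ contains an interval that holds two points of $E'$. Since $u$ is constant on that interval, this contradicts the strict monotonicity of $h$.

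Next, a definable set $S\subset\R^{2N}$ that contains a product $P_1\times\dots\times P_N$ of uncountable subsets of $P$ has dimension $2N$. We have just proved this for $N=1$. For $N>1$, induction shows that the definable set $\{z\in\R^2:\dim S_z=2N-2\}$ contains $P_1$. It therefore has dimension two, and (O3) gives the claim.

Every non-empty relatively open subset of $P$ is uncountable. By \eqref{eq:dim}, the closed set $Z_j\cap P^{W+1}$ thus has empty relative interior.

(c) Replacing each ReLU in $\phi_\theta$ by either zero or the identity gives finitely many affine functions on $\R^2$, whose coefficients are polynomials in $\theta$. At each point $\phi_\theta$ agrees with one of them. Let $z\in\partial\{\phi_\theta>0\}$, and choose $z_i\to z$ with $\phi_\theta(z_i)>0$. Along a subsequence, one of the affine functions agrees with $\phi_\theta$ at every $z_i$. This function vanishes at $z$ and is not identically zero.

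Identify a non-zero affine function $\ell(t,y)=\ell_1t+\ell_2y+\ell_3$, after normalisation, with a point of the sphere $S^2$. Let $Y\subset(S^2)^{W+1}$ be the closure of the set of tuples of such functions that arise from a common $\theta$. By (O2), $Y$ is a compact semialgebraic set of dimension at most $W$. By compactness, for every $(z_0,\dots,z_W)\in Z_j$ there is $(\ell^0,\dots,\ell^W)\in Y$ with $\ell^i(z_i)=0$ for all $i$.

Suppose that $t\in I$, $\ell\in S^2$ and $\ell(t,h(t))=0$. If $\ell_1+\ell_2h'(t)\ne0$, the implicit function theorem describes all nearby solutions $(t,\ell)$ by giving $t$ as a $C^1$ function of $\ell$. Countably many such neighbourhoods cover all solutions of this kind. If $\ell_1+\ell_2h'(t)=0$, then $\ell_2\ne0$ and $t=(h')^{-1}(-\ell_1/\ell_2)$, which is again a $C^1$ function of $\ell$.

Hence the tuples $(t_0,\dots,t_W)\in I^{W+1}$ with $((t_i,h(t_i)))_i\in Z_j$ lie in countably many $C^1$ images of relatively open subsets of $Y$. By (O4) they form a Lebesgue null set. This set is closed, so it is nowhere dense.
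\end{proof}

\subsubsection{Proof of Lemma \ref{lem:select}}
\begin{proof}
Only the finitely many $j$ with $W_j<N$ impose a condition. For each such $j$ and each choice of $W_j+1$ distinct indices, consider the points of $(\R^m)^N$ whose corresponding subtuple lies in $Z_j$. Consider also the diagonals $\{z_i=z_{i'}\}$, $i\ne i'$. These finitely many closed sets have nowhere dense traces on $P^N$. Some point $(z_1,\dots,z_N)\in\prod_i(O_i\cap P)$ therefore avoids them all, and so does a product of sufficiently small closed balls $\overline U_i\subset O_i$ about the $z_i$.

A section that is non-constant on a ball has a discontinuity in it. If this happened in $W_j+1$ of the balls, their product would meet $Z_j$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
If all labels agree, take a constant network. Otherwise let $G$ be the minimum of the $b_i$ with label $0$ minus the minimum of the $b_i$ with label $1$. Then $G$ is positive on the sets with label $1$ and negative on those with label $0$. By compactness, $\rho(TG)-\rho(TG-1)$ takes the required values for large $T$.

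We evaluate the $b_i$ one after another, carrying along the input and the two running minima by means of $t=\rho(t)-\rho(-t)$ and $\min\{s,t\}=s-\rho(s-t)$. The width is bounded in terms of $c$ and $d$, and the depth is $O_c(n)$.

For the last assertion, let $K_i$ have centre $x^i$ and radius $r_i$. The function $b_i(x)=\|x-x^i\|-r_i$ is a maximum of a fixed number of affine functions, and $b_i\le0<b_{i'}$ on $K_i$ when the labels differ.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}
We first find sets in a hyperplane on which no small network can follow $f$. We then move one class very slightly off the hyperplane.

\begin{definition}[Hard sequences]
Let $\lambda:\R^d\to\R$ be affine, and let $e$ be a standard basis vector with $\lambda(x+te)=\lambda(x)+t$. A \emph{hard sequence} for a non-constant $f$ consists of pairwise disjoint sets $X_k\subset\{\lambda=0\}$ with $|X_k|=2^k$, for $k\ge1$, and numbers $1\ge\mu_1\ge\mu_2\ge\dots>0$ with the following properties.
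\begin{itemize}
\item[(H1)] For $x\in X_k$, the open $\ell^\infty$-ball of radius $\mu_k$ about $x$ lies in $[0,1]^d$, and $f$ is constant on it. Any two points of $X_1\cup\dots\cup X_k$ differ by at least $\mu_k$ in a coordinate other than that of $e$.
\item[(H2)] If $\kappa_j\le2^k/512$, $H\in\cH_j$ and $\eta\in\R^d$, then $H(x+\eta)\ne f(x)$ for at least one third of the points $x\in X_k$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:hard}
In each regime, uncountably many $f$ have a hard sequence. In regime \textup{(A)} one can take $\mu_k=c\,2^{-a\beta k}$, where $c>0$ depends only on $a\beta$.
\end{lemma}

\begin{proof}
Take $e=e_2$ and $\lambda(x)=x_2-1/2$. For each $k$ we choose $2^k$ labelled open intervals in $[0,1]$, all intervals of all levels being disjoint. We let $f(x)$ be the label of the interval that contains $x_1$, and $0$ if there is none. The set $X_k$ consists of the points $(t,1/2,\dots,1/2)$, where $t$ is the midpoint of an interval of level $k$. For every $\eta$, the map $t\mapsto H((t,1/2,\dots,1/2)+\eta)$ is a $1$-section of $H$.

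\emph{Regime \textup{(A)}.} Give the intervals of level $k$ length $2\mu_k$. Since $a\beta>1$, they all fit into $[0,1]$ if $c$ is small, and (H1) holds. Choose the labels by independent fair coin tosses, and put $N=2^k$. Since $V_j\ge1$, condition (H2) is vacuous for $k<9$.

For $k\ge9$, fewer than $2^{N/512}$ indices $j$ have $V_j\le N/512$. By the Sauer--Shelah lemma, the $1$-sections of each such $\cH_j$ produce at most $(512\mathrm e)^{N/512}$ labellings of the midpoints. In total there are at most $(1024\mathrm e)^{N/512}\le\mathrm e^{N/36}$ labellings. By Hoeffding's inequality, each of them differs from the random labels in fewer than $N/3$ places with probability at most $\mathrm e^{-N/18}$. Thus (H2) fails with probability at most $\sum_{k\ge9}\mathrm e^{-2^k/36}<1/2$. The successful label sequences have positive probability and are therefore uncountable. We discard the two constant sequences.

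\emph{Regime \textup{(B)}.} Use Lemmas \ref{lem:generic}(a) and \ref{lem:select} to choose $2^{k-1}$ intervals in $(2^{-k-1},2^{-k})$. Bisect each of them and give its two halves different labels, in either order. There are uncountably many ways to do this, and (H1) holds for sufficiently small $\mu_k$. A $1$-section from $\cH_j$ is constant on at least $2^{k-1}-W_j$ of the undivided intervals, and it makes an error in each of them. This gives (H2).
\end{proof}

\begin{lemma}\label{lem:lift}
If $f$ has a hard sequence, then it has the property stated in Theorem \ref{thm:small}, with $C$ depending only on $a$ and with
\[
\varepsilon(t)=\tfrac14\mu_{K(t)},\qquad K(t)=\lceil a^{-1}\log_2(4t)\rceil\qquad(t\ge1).
\]
\end{lemma}

\begin{proof}
Choose $D\ge1$ with $\|\cdot\|\le D\|\cdot\|_\infty$. Only finitely many $j$ have $\kappa_j\le2^k$. We can therefore choose $1\le B_1\le B_2\le\cdots$ such that every $1$-section from these architectures has at most $B_k$ discontinuities. For $\omega\in(0,1]$ put
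\[
r_k=\frac{\epsilon\mu_k}{4D},\qquad \delta_k=\frac{\omega\epsilon r_k}{2^kB_k},\qquad
\hat x=x-\delta_k(1-f(x))e\quad(x\in X_k).
\]
The sequence $\delta_k$ is decreasing. By (H1), $f(\hat x)=f(x)$ and $3\mu_k/4\le m_f(\hat x)\le1$.

To draw from $\cD$, choose a level $k\ge1$ with probability $(2^a-1)2^{-ak}$, choose $x\in X_k$ uniformly, and return $\hat x$. Different values of $\omega$ give different distributions, and the half-space $\{\lambda\ge0\}$ classifies each of them without error.

\textbf{Proof of (i).} Let $K=K(n/p)$. The probability that some sample point has level above $K$ is at most $n2^{-aK}\le p/4$. Outside this event, (H1) gives the stated distances and margins, and the single neuron $\rho(1+\lambda(x)/\delta_K)$ equals $f$ on the sample. Passing its output through one neuron in each later layer gives an element of any $\NN$.

\textbf{Proof of (ii).} Choose $k$ with $512\kappa\le2^k<1024\kappa$, and set $\tau_\kappa=r_k$. Let $\nu=n(2^a-1)2^{-ak}$ be the expected number of sample points of level $k$. If $C$ is large in terms of $a$, then \eqref{eq:new} gives
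\[
\nu\ge12q,\qquad \nu\ge48\bigl(1024\kappa+\log(2/p)\bigr).
\]
Say that $x\in X_k$ is drawn whenever $\hat x$ is. By Chernoff's bound, a fixed set of at least $2^k/6$ points of $X_k$ receives fewer than $\nu/12$ draws with probability at most $\mathrm e^{-\nu/48}$. There are at most $\mathrm e^{1024\kappa}$ such sets. With probability at least $1-p/2$, each of them therefore receives at least $q$ draws. In particular, fewer than $2^k/6$ points of $X_k$ are never drawn. On this event,
\begin{equation}\label{eq:hit}
\text{every set of at least $2^k/3$ points of $X_k$ receives at least $q$ draws, on at least $\kappa$ distinct points.}
\end{equation}

Now let $\kappa_j\le\kappa$ and $H\in\cH_j$. Write $\eta=\eta'+se$ with $\eta'\perp e$, and fix $\eta'$. If $H(\hat x+\eta)\ne H(x+\eta)$ for some $x\in X_k$, then the $1$-section $t\mapsto H(x+\eta'+te)$ has a discontinuity in $[s-\delta_k,s]$. The set of such $s$ has measure at most $2^kB_k\delta_k\le\epsilon r_k$. Its relative measure in $[-r_k,r_k]$ is thus less than $\epsilon$. Taking $\eta'=0$ bounds the exceptional set on the axis, and Fubini's theorem bounds it in the cube.

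For all other $\eta$ in the cube, (H2) shows that $H(\hat x+\eta)\ne f(x)$ for at least a third of the points $x\in X_k$, so \eqref{eq:hit} applies. Finally, $f(\hat x+\eta)=f(x)$ by (H1), and
\[
\max\{\|\eta\|,r_k\}\le Dr_k=\epsilon\mu_k/4\le\epsilon\,m_f(\hat x)/3.
\]

\textbf{Proof of (iii).} Sample points $x,x'$ with different labels satisfy $\|x-x'\|_\infty\ge\max\{m_f(x),m_f(x')\}>0$. The closed cubes about them, of radii $m_f(x)/3$ and $m_f(x')/3$, are therefore disjoint, and Lemma \ref{lem:stable} applies.

The total probability of failure is at most $3p/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Combine Lemmas \ref{lem:hard} and \ref{lem:lift}. In regime (A) we have $\mu_{K(t)}/4\ge(c/4)2^{-a\beta}(4t)^{-\beta}$, which is at least $(Ct)^{-\beta}$ after increasing $C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
The hypothesis gives $\cD(m_f<(Cn)^{-\beta})\le(\log2)/n$ for all large $n$. Hence there is a constant $C'$ with $\cD(m_f<2/N)\le C'N^{-1/\beta}$ for every $N\ge1$. In particular, margins are almost surely positive.

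Put $N=\lfloor\kappa/8\rfloor\ge\kappa/16$, and let $k$ be the number of sample points with margin below $2/N$. If $c$ is small, Markov's inequality shows that, with probability at least $1/2$,
\[
k\le2C'nN^{-1/\beta}<\max\{q,N\}.
\]

The signed margin $S=(2f-1)m_f$ is $2$-Lipschitz for the $\ell^\infty$ norm, and hence for the Euclidean norm. Extend it to $\R^2$ with the same Euclidean Lipschitz constant. Choose orthonormal affine coordinates $(t,y)$ in which, almost surely, $y\ge0$ on class $1$ and $y\le0$ on class $0$. At each sample point $x=(t,y)$ we then have
\begin{equation}\label{eq:signed}
(2f(x)-1)\bigl(2y+S(t,0)\bigr)\ge m_f(x).
\end{equation}

On the unit square, $t$ stays in an interval of length two. Let $u$ be the piecewise linear interpolant of $S(\cdot,0)$ at $2N+1$ equally spaced nodes of this interval, continued by constants outside it. Then $u$ is $2$-Lipschitz and lies within $1/N$ of $S(\cdot,0)$ on the interval.

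The function $\Psi=2y+u(t)$ is a network with one hidden layer of $2N+3$ neurons, and it is $4$-Lipschitz for the original $\ell^\infty$ norm. By \eqref{eq:signed}, $(2f-1)\Psi\ge m_f/2$ at all sample points with margin at least $2/N$. Thus $H=\mathbf 1_{\{\Psi>0\}}$ has the required stability at these points.

If $k<q$, we are done. Otherwise $k<N$, and we add the $t$-coordinates of the remaining $k$ points as nodes. The interpolation error at these points is then zero, so no exceptions remain. In both cases $\Pi+1\le3N+5\le\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}
The data will lie in $M$ layers with alternating labels. The neighbourhoods of consecutive layers will touch along a copy of a generic set. The following lemma contains the probabilistic part of the argument.

\begin{lemma}\label{lem:layers}
Let $P\subset\R\times[-1/4,1/4]$ be compact and generic, let $\iota:\R^2\to\R^d$ be affine and injective, and let $M\ge2$. For $z\in P$ and $J\in\{1,\dots,M\}$, give the point $\iota(z+(0,2J-1))$ the label $(J-1)\bmod2$.
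\begin{itemize}
\item[(a)] Every $\NN$ with $N_1\ge2M-2$ contains a network that reproduces all these labels. If $M=2$, so does a half-space.
\item[(b)] There are uncountably many non-atomic probability measures $\nu$ on $P$, each with numbers $s_n\in(0,1)$, such that the following holds for all $n$, $W$ and $p$. Draw $(z^i,J^i)$, $1\le i\le n$, independently from the product of $\nu$ and the uniform distribution on $\{1,\dots,M\}$. With probability at least $1-p$, for every $H\in\cH_j$ with $W_j\le W$ there is a sign $\sigma$ such that the number of indices $i$ with
\[
H\bigl(\iota(z^i+(0,2J^i-1+\sigma s))\bigr)\ne(J^i-1)\bmod2\qquad\text{for all }s\in(s_n,1)
\]
is at least \eqref{eq:count}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $y(x)$ be the second coordinate of an affine left inverse of $\iota$. On layer $J$ we have $|y(x)-(2J-1)|\le1/4$. In the network
\[
\sum_{\ell=1}^{M-1}(-1)^{\ell-1}\bigl[\rho(y(x)-2\ell+\tfrac12)-\rho(y(x)-2\ell-\tfrac12)\bigr],
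\]
the bracket therefore equals $1$ for $\ell<J$ and $0$ for $\ell\ge J$. The sum is $(J-1)\bmod2$, and later layers can pass this value on unchanged. If $M=2$, the half-space is $\{y(x)>2\}$.

(b) \textbf{Step 1: The measure.} Start with $U_\varnothing=\R^2$. Apply Lemma \ref{lem:select} level by level, taking for the $O_i$ the sets of the previous level, each repeated three times. We obtain a ternary tree of open discs centred on $P$. The discs of level $k$ have radius at most $1/k$ and disjoint closures, each contained in its parent. At every level, a $2$-section from $\cH_j$ is non-constant on at most $W_j$ discs.

Keep two of the three children of each retained node, and index the resulting binary tree $(U_w)$ by binary words $w$. Each infinite word determines a point of $P$, and this map is continuous and injective. Let $\nu$ be the image of the fair coin measure. It is non-atomic, and $\nu(U_w)=2^{-|w|}$. The uncountably many binary subtrees give different supports.

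If $n\le MW$, then \eqref{eq:count} is negative and there is nothing to prove. Assume that $n>MW$, and put
\[
\lambda=2n/M,\qquad K=\lfloor\log_2\lambda\rfloor,\qquad k_0=\lceil\log_2W\rceil.
\]
Then $W\le2^{k_0}<2W<\lambda$, so $k_0\le K$. For $|w|=K$, the set $U_w\cap\operatorname{supp}\nu$ is compact. We can therefore choose $s_n\in(0,1)$, independently of $W$ and $p$, such that
\begin{equation}\label{eq:stay}
z\pm(0,1-s)\in U_w\qquad\text{for }|w|=K,\quad z\in U_w\cap\operatorname{supp}\nu,\quad s\in(s_n,1).
\end{equation}

\textbf{Step 2: Counting errors.} Let $H\in\cH_j$ with $W_j\le W$. For $1\le\ell<M$ define the $2$-section $H_\ell(z)=H(\iota(z+(0,2\ell)))$. Let $Y_H$ be the number of pairs $(i,\ell)$ such that $J^i\in\{\ell,\ell+1\}$ and $H_\ell$ is identically $J^i\bmod2$ on the disc of level $K$ that contains $z^i$.

By \eqref{eq:stay}, such a pair gives an error at index $i$ for all $s\in(s_n,1)$. The sign is $\sigma=1$ if $J^i=\ell$, and $\sigma=-1$ if $J^i=\ell+1$. Each index is counted at most once for each sign. One of the two signs therefore produces at least $Y_H/2$ errors.

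Let $Y$ be the minimum of $Y_H$ over all these $H$. The variable $Y_H$ depends on $H$ only through whether each $H_\ell$ is $0$, $1$ or non-constant on each disc of level $K$. Hence $Y$ is a minimum of finitely many random variables.

Let $n_\ell(w)$ be the number of indices $i$ with $z^i\in U_w$ and $J^i=\ell$. Put
\[
S_\ell(w)=n_\ell(w)+n_{\ell+1}(w),\qquad\Delta_\ell(w)=n_\ell(w)-n_{\ell+1}(w).
\]
Fix $H$ and $\ell$, and call $w$ \emph{cut} if $H_\ell$ is non-constant on $U_w$. The discs of the following words partition the support of $\nu$:
\begin{itemize}
\item the uncut words of length $k_0$, and the uncut words of length $k\in(k_0,K]$ whose parent is cut, of which there are at most $2W$ of each length;
\item the cut words of length $K$, of which there are at most $W$.
\end{itemize}
A word of the first kind contributes at least
\[
\min\{n_\ell(w),n_{\ell+1}(w)\}=\tfrac12\bigl(S_\ell(w)-|\Delta_\ell(w)|\bigr)
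\]
to $Y_H$. We sum over the partition, using H\"older's inequality for the words of the first kind at each length and the Cauchy--Schwarz inequality for the cut words. The resulting bound does not depend on $H$, and so
\begin{equation}\label{eq:chain}
2Y\ge\sum_{\ell=1}^{M-1}\Biggl[S_\ell(\varnothing)-\sum_{k=k_0}^K(2W)^{3/4}\Bigl(\sum_{|w|=k}\Delta_\ell(w)^4\Bigr)^{1/4}-W^{1/2}\Bigl(\sum_{|w|=K}S_\ell(w)^2\Bigr)^{1/2}\Biggr].
\end{equation}

\textbf{Step 3: Expectation and concentration.} For $|w|=k\le K$, the variable $S_\ell(w)$ is binomial with mean $\lambda_k=2^{-k}\lambda\ge1$. The variable $\Delta_\ell(w)$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$, and its variance is $\lambda_k$. Thus
\[
\E\Delta_\ell(w)^4\le\lambda_k+3\lambda_k^2\le4\lambda_k^2.
\]
By Jensen's inequality, the sum over $k$ in \eqref{eq:chain} has expectation at most
\[
(2W)^{3/4}\sqrt{2\lambda}\sum_{k\ge k_0}2^{-k/4}\le\frac{2^{5/4}}{1-2^{-1/4}}\sqrt{W\lambda}\le15\sqrt{W\lambda}.
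\]
For $|w|=K$ we have $\lambda_K<2$, so $\E S_\ell(w)^2\le\lambda_K+\lambda_K^2\le3\lambda_K$. The last term in \eqref{eq:chain} therefore has expectation at most $\sqrt{3W\lambda}$. Consequently,
\[
\E Y\ge\frac{M-1}2\bigl(\lambda-(15+\sqrt3)\sqrt{W\lambda}\bigr)\ge\frac{M-1}M\,n-12\sqrt{MWn}.
\]

Changing one draw changes each $Y_H$, and hence $Y$, by at most $2$. McDiarmid's inequality gives $Y\ge\E Y-\sqrt{2n\log(1/p)}$ with probability at least $1-p$. On this event $Y/2$ is at least \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Choose $v$ to maximise the Euclidean norm on the unit sphere of $\|\cdot\|$, and put $R=\|v\|_2$. Choose $u\perp v$ with $\|u\|_2=R$. With $x_*=(1/2,\dots,1/2)$, define
\[
\iota(t,y)=x_*+\epsilon(tu+yv),\qquad
\pi(x)=\frac{\bigl(\langle x-x_*,u\rangle,\langle x-x_*,v\rangle\bigr)}{\epsilon R^2}.
\]
Then $\pi\circ\iota$ is the identity. Since $\|\cdot\|_2\le R\|\cdot\|$, we also have
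\begin{equation}\label{eq:proj}
\|\pi(x)-\pi(x')\|_2\le\|x-x'\|/\epsilon.
\end{equation}

Let $E$ be the middle-thirds Cantor set. For $\omega\in(0,1/2]$ put
\[
h(t)=\omega\int_0^t\operatorname{dist}(s,E)\,ds,\qquad
F(t,y)=\#\{1\le\ell<M:y>h(t)+2\ell\}\bmod2,
\]
and let $f=F\circ\pi$ on $[0,1]^d$. We take $\epsilon$ so small that the $\epsilon$-neighbourhood of $\iota([0,1]\times[0,2M])$ lies in $[0,1]^d$. Different values of $\omega$ then give different functions $f$.

By Lemma \ref{lem:generic}(b), the compact set $P=\{(t,h(t)):t\in E\}$ is generic, and $0\le h\le1/4$ on $E$. For each measure $\nu$ from Lemma \ref{lem:layers}, let $\cD$ be the law of $\iota(z+(0,2J-1))$. As $\nu$ is non-atomic, the sample points almost surely have distinct $t$-coordinates.

\textbf{Proof of (i).} Let $t\in E$. Then $|h(s)-h(t)|\le(s-t)^2/4$ for all $s$. Since $\sqrt{1-r^2}\le1-r^2/2$ for $|r|\le1$, every point $(s,y)$ of the closed unit disc about $(t,h(t)+2J-1)$ satisfies
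\begin{equation}\label{eq:disc}
|y-h(s)-(2J-1)|\le1-(s-t)^2/4,
\end{equation}
with strict inequality on the open disc. Thus $F=(J-1)\bmod2$ on the open disc. By \eqref{eq:proj}, $f$ takes this value on the open ball of radius $\epsilon$ about the corresponding data point. The remaining claims follow from Lemma \ref{lem:layers}(a).

\textbf{Proof of (ii).} Adding $(0,\sigma s)$ to the argument of $\iota$ adds $\sigma s\epsilon v$ to its value. The claim therefore follows from (i) and Lemma \ref{lem:layers}(b), with $\epsilon_n=s_n\epsilon$.

\textbf{Proof of (iii).} Let $x^1,\dots,x^n$ be the sample, and put $c_i=\pi(x^i)$. By \eqref{eq:disc}, closed unit discs about points of different layers can meet only if their centres have the same $t$-coordinate. Almost surely, the closed unit discs about differently labelled $c_i$ are therefore disjoint.

Let $K_i$ be the closed $\|\cdot\|$-ball of radius $\epsilon$ about $x^i$, and define the affine function $b_i(x)=\|c_i\|_2^2-2\langle\pi(x),c_i\rangle$. If $x\in K_i$ and the labels of $x^i$ and $x^{i'}$ differ, then \eqref{eq:proj} gives
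\[
b_i(x)-b_{i'}(x)=\|\pi(x)-c_i\|_2^2-\|\pi(x)-c_{i'}\|_2^2<0.
\]
Lemma \ref{lem:stable} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curved}}
\begin{proof}
We first find an arc of the decision boundary that is touched by balls from one fixed direction. For (b) we use the given norm in this construction, and for (a) we use the $\ell^\infty$ norm. Write $\|\cdot\|_*$ for the dual norm.

Near a point of non-zero curvature, $\Gamma=\{G=0\}$ is the graph of a $C^2$ function $\gamma$ of $d-1$ coordinates $x'$. After shrinking $O$, we may replace $G$ by $\pm(x_i-\gamma(x'))$, where $x_i$ is the remaining coordinate, and assume that the Hessian of $\gamma$ is nowhere zero. Now $\nabla G$ depends only on $x'$.

As $v$ ranges over the finitely many vertices of the unit ball, the relatively closed sets $\{x':\langle\nabla G,v\rangle=\|\nabla G\|_*\}$ cover the domain of $\gamma$. One of them has an interior point. We may thus assume that $O$ is a convex neighbourhood of a point $x_*\in\Gamma$ and that, for a fixed vertex $v$,
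\begin{equation}\label{eq:cone}
\langle\nabla G(x),v+w\rangle\ge(1-\|w\|)\|\nabla G(x)\|_*\qquad(x\in O,\ w\in\R^d).
\end{equation}

Choose a tangent vector $u$ to $\Gamma$ at $x_*$ with $D^2G(x_*)(u,u)\ne0$. Let $\epsilon$ be so small that the closed ball of radius $3\epsilon$ about $x_*$ lies in $O$, and put
\[
\iota(t,y)=x_*+\epsilon(tu+(y-2)v).
\]
The implicit function theorem gives a $C^2$ function $h$ near $0$ such that $\zeta(t)=\iota(t,h(t)+2)\in\Gamma$, with
\[
h(0)=h'(0)=0,\qquad h''(0)=-\epsilon\,\frac{D^2G(x_*)(u,u)}{\langle\nabla G(x_*),v\rangle}\ne0.
\]
Choose a compact interval $I$ about $0$ on which $h''\ne0$, $|h|\le1/4$ and $\|\zeta-x_*\|\le\epsilon$. By Lemma \ref{lem:generic}(c), the graph $P$ of $h$ over $I$ is generic.

\textbf{Proof of (a).} For each $k$, choose $2^{k-1}$ discs centred on $P$ by Lemma \ref{lem:select}. In each disc choose one point slightly above its centre and one slightly below, avoiding the points chosen at earlier levels. Let $X_k$ be the image of these $2^k$ points under $z\mapsto\iota(z+(0,2))$. By \eqref{eq:cone}, $G$ has opposite signs at the two points of each pair. Hence $f$ is constant near each point of $X_k$ and takes both values on each pair.

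Since $d\ge3$, the image of $\iota$ lies in a hyperplane $\{\lambda=0\}$. Normalise $\lambda$ so that $\lambda(x+te)=\lambda(x)+t$ for some standard basis vector $e$. Distinct points of this hyperplane differ in a coordinate other than that of $e$, so (H1) holds for sufficiently small $\mu_k$.

For $H\in\cH_j$ and any $\eta$, the $2$-section $z\mapsto H(\iota(z+(0,2))+\eta)$ is constant on at least $2^{k-1}-W_j$ of the discs. It makes an error on each of the corresponding pairs, which gives (H2). Lemma \ref{lem:lift} now proves (a).

\textbf{Proof of (b).} Apply Lemma \ref{lem:layers} with $M=2$, and let $\cD$ be the law of the resulting data points. These are $\zeta(t)-\epsilon v$ with label $0$ and $\zeta(t)+\epsilon v$ with label $1$. The open balls of radius $\epsilon$ about them consist of the points $\zeta(t)\mp\epsilon(v+w)$ with $\|w\|<1$. Integrating \eqref{eq:cone} from $\zeta(t)$ shows that $G<0$ on the first ball and $G>0$ on the second. Statements (i) and (ii) of Theorem \ref{thm:critical} now follow from Lemma \ref{lem:layers}.

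Suppose that the closed balls of radius $\epsilon$ about $\zeta(t)+\epsilon v$ and $\zeta(t')-\epsilon v$ meet, where $t\ne t'$. Then $\zeta(t')-\zeta(t)=2\epsilon(v+w)$ for some $\|w\|\le1$. By \eqref{eq:cone}, $G$ is non-decreasing along the segment from $\zeta(t)$ to $\zeta(t')$. It vanishes at both ends, so the segment lies in $\Gamma$. Each line in direction $v$ meets $\Gamma\cap O$ at most once, and hence $h$ is affine between $t$ and $t'$. This contradicts $h''\ne0$.

Since the sample points almost surely have distinct $t$-coordinates, closed balls with different labels are almost surely disjoint. Lemma \ref{lem:stable} gives (iii).
\end{proof}

\end{document}
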